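# Learning to co-locate: polynomial profiling and sublinear regret under unknown convex interference on a fixed number of hidden resources

Claude

*Autonomous unpublished manuscript*

**Abstract** Inference models that share a graphics processing unit (GPU) slow one another down, and a library of $J$ models has up to $2^J$ co-locations. We prove that polynomially many profiling runs suffice to find a near-optimal one when interference acts through a fixed number $m$ of hidden resources. Each model's mean latency may be its own unknown, time-invariant, Lipschitz convex function of $m$ additive loads, composed with an unknown increasing bi-Lipschitz map. The loads are never observed. We measure only the latencies of resident models, and only in co-locations that fit in memory. The running time is polynomial in $J$, the integer memory capacity, the Lipschitz bound, and the inverse of the additive error. The method learns an automaton that merges apparently equivalent groups of models. Convexity then turns undetected merging errors into certified lower bounds on latencies that were never measured. For edge scheduling with noisy feedback and arbitrary bounded, feasible workloads, we obtain fit $T^{1-\Omega(1/m^2)}$. The regret against the true per-slot optima has the same order, plus the variation of the non-latency costs. All prefactors are polynomial for fixed $m$. With such prefactors, regret and fit cannot both have exponent below $1-2/m$, and allowing curves to saturate completely makes learning exponentially slow even for $m=1$.

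**Keywords** edge AI, interference, profiling, online learning, convexity

## 1 Introduction

Edge providers place several deep neural networks on one GPU to save hardware and energy. The resident models compete for kernel scheduling, cache, and memory bandwidth, so each model's latency depends on its neighbors [1, 2]. Ji et al. [1] formulated the resulting placement and dispatching problem and studied its regret and fit.

However, their analysis treats the observed latency coefficients as exogenous. The benchmark is therefore charged the interference produced by the algorithm's placement, even when it chooses another placement. An operator needs a guarantee against the best placement under that placement's own interference. Three obstacles stand in the way.

First, there are too many co-locations to profile, and the measured curves have no convenient closed form [1]. Small co-locations may reveal nothing, because latency can stay flat until a resource becomes congested.

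Second, the feedback is limited. A model is either resident or absent, so fractional placements and gradients cannot be measured. An absent model reports no latency, and a co-location that exceeds memory cannot be run.

Third, the optimization is non-convex. Even when each latency is convex in the load, the placement determines both the load and which latencies are paid.

Existing results do not overcome these obstacles together. The closest algorithms minimize one convex function of a few unknown integer linear forms using a gradient oracle [3, 4]. With pass/fail feedback, even one hidden knapsack constraint requires $\Omega(J^{1/\varepsilon})$ deterministic queries for a $(1-\varepsilon)$-approximation [5].

In this study, we assume that latencies depend convexly, up to an increasing distortion, on $m$ hidden additive loads. Section 2 gives the precise assumptions. For fixed $m$, our main result (Theorem 1) learns polynomially many *regimes*. Each regime is a family of co-locations described by the paths of a small graph, with one latency prediction per model. Every co-location lies in a regime that predicts it optimistically, and underestimates need correcting only polynomially often. This gives a fully polynomial additive approximation scheme for polynomially bounded memory capacity and Lipschitz constant.

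We then obtain an online scheduler for the problem of [1] with placement-dependent latencies (Theorem 2). Its fit is sublinear, and so is its regret whenever the non-latency costs have sublinear variation. The same argument exactly minimizes a convex function of a fixed number of unknown integer linear forms, in pseudo-polynomial time, using only comparisons between binary points (Theorem 3). Finally, we prove two lower bounds (Theorem 4). The results are theoretical, and the polynomials have large degree.

Section 2 defines the problem, and Section 3 gives the algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

## 2 System model and problem formulation

Table 1 lists the main notation. We write $[a,b]=\{a,\dots,b\}$, and $\|\cdot\|$ is the Euclidean norm.

**Table 1** Major notations

| Symbol | Description |
|---|---|
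| $I,J,T$ | Numbers of GPUs, models, and time slots |
| $d_j,\ \Omega_i\le\Omega$ | Nonnegative integer memory demands and capacities, with $\Omega\ge1$ |
| $m,\ \Lambda\ge1$ | Number of hidden resources and Lipschitz bound |
| $c_{i,j}(S)$ | Mean latency of $j\in S$ when GPU $i$ hosts $S$ |
| $a_{j,t},\ \sigma_{i,i',t},\ e_{i,t}$ | Error, communication, and energy costs |
| $r_{i,t},\ R_i$ | Workload, and processing capacity per resident model |
| $S_{i,t},\ z_{i,t},\ x_{i,i',t}$ | Placement, activation, and dispatching decisions |

### 2.1 Interference-aware latency

Fix one GPU and suppress its index. A set $S\subseteq[1,J]$ is *feasible* if $d(S)=\sum_{j\in S}d_j$ is at most the GPU's capacity.

**A-1 (hidden resources).** There are footprints $p_j\in\mathbb R^m$ with $\sum_j\|p_j\|\le1$ such that, for every feasible $S$ and $j\in S$,

$$c_j(S)=\psi_{j,d(S)}\big(\varphi_{j,d(S)}(p(S))\big),\qquad p(S)=\sum_{j'\in S}p_{j'}. \tag{1}$$

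Each $\varphi_{j,h}:\mathbb R^m\to\mathbb R$ is convex and $1$-Lipschitz. Each $\psi_{j,h}:\mathbb R\to\mathbb R$ has all difference quotients in $[1/\Lambda,\Lambda]$. The scheduler knows $m$, $\Lambda$, the memory demands, and the capacities. The footprints and curves are unknown and may differ between GPUs.

After rescaling, A-1 includes pairwise interference matrices of rank $m$, and sums or maxima of convex piecewise linear delays with unknown breakpoints. For $m=1$, it includes every increasing curve whose slope is bounded above and away from zero.

The dependence on total memory use is unrestricted. Arbitrary dependence on the number of residents is also covered: replace $d_j$ by $(J+1)d_j+1$ and $\Omega_i$ by $(J+1)\Omega_i+J$.

A *measurement* runs a feasible set $S$ and returns estimates $\hat c_j(S)$ for $j\in S$. It is *$\eta$-accurate* if every error is at most $\eta$. The errors may be adversarial.

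### 2.2 Edge AI inference system

Following [1], the scheduler chooses sets $S_{i,t}$, bits $z_{i,t}$, and nonnegative integers $x_{i,i',t}$ in each slot. The horizon $T$ is known. The online results use two further assumptions.

**A-2 (feedback).** After slot $t$, each $j\in S_{i,t}$ reports a latency in $[0,1]$. Its mean, conditional on the past and the current decisions, is $c_{i,j}(S_{i,t})$.

**A-3 (other inputs).** The vector $\theta_t=(a_{j,t},\sigma_{i,i',t},e_{i,t})$ has entries in $[0,1]$, and the workloads are integers in $[0,\bar r]$. These inputs are fixed in advance and revealed after their slot. Each slot has a decision with feasible sets that makes all functions in (2) nonpositive.

We put $V_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_\infty$. The variation of the workloads is unrestricted.

### 2.3 Problem formulations

The cost of slot $t$ is

$$f_t=\sum_i\sum_{j\in S_{i,t}}\big(c_{i,j}(S_{i,t})+a_{j,t}\big)+\sum_{i,i'}\sigma_{i,i',t}x_{i,i',t}+\sum_i e_{i,t}z_{i,t}.$$

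The constraint functions are those of [1]:

$$\begin{aligned}
g_t^{1,i}&=r_{i,t}-\sum_{i'}x_{i,i',t},& g_t^{2,i}&=-g_t^{1,i},\\
g_t^{3,i}&=|S_{i,t}|-Jz_{i,t},& g_t^{4,i}&=\sum_{i'}x_{i',i,t}-R_i|S_{i,t}|.
\end{aligned} \tag{2}$$

The goal is to minimize $\sum_t f_t$ subject to the long-term constraints $\sum_t g_t^{s,i}\le0$. Every deployed set must be feasible, including sets deployed for profiling.

## 3 Online algorithm design

Our algorithm, certified regime scheduling (CRS), keeps a *catalog* of regimes for each GPU. A regime $\rho$ has a family $\mathcal F_\rho$ of feasible sets and predictions $v_{\rho,j}$. The family consists of the paths of a layered graph whose $j$th layer decides whether model $j$ is included.

For an accuracy $\varepsilon\in(0,1]$, set

$$M=\Big\lceil\frac{80m^2J\Lambda}{\varepsilon}\Big\rceil,\qquad \eta=\frac1{60mJ\Lambda M^4},\qquad w=(\Omega+1)\Big(\frac{3\Lambda}{\eta}\Big)^m. \tag{3}$$

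### 3.1 Relaxation-sampling mechanism

Let $N$ be the bound in Theorem 1, and put $n_0=\lceil\eta^{-2}\ln(2JT)\rceil$ and $q=\varepsilon/(INn_0)$. Define all inputs of slot $0$ to be zero.

**Profiling slots.** To make a measurement, CRS activates one GPU, holds the requested set for $n_0$ slots, and averages the reports. The other GPUs are off and empty. It sets $x_{i,i,t}=r_{i,t-1}$ and all other dispatching variables to zero.

**Serving slots.** CRS solves a linear program (LP) using the inputs of slot $t-1$. Each GPU sends one unit of flow through the disjoint union of its regime graphs and a free "off" arc. Entering a regime costs $e_{i,t-1}$. An arc that includes model $j$ in regime $\rho$ costs $v_{\rho,j}+a_{j,t-1}$.

Let $\ell_i$ be the total flow on GPU $i$'s arcs that include a model. The dispatching variables $\tilde x\ge0$ have costs $\sigma_{i,i',t-1}$ and satisfy

$$\sum_{i'}\tilde x_{i,i'}=r_{i,t-1},\qquad \sum_{i'}\tilde x_{i',i}\le R_i\ell_i. \tag{4}$$

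**Algorithm 1** CRS

1. Run BUILD (Algorithm 2) on each GPU. Repeat steps 2–5 until the horizon ends.
2. Solve the LP.
3. Sample a path from each GPU's flow. This gives either an inactive, empty GPU or an active GPU with a pair $(\rho_i,S_{i,t})$.
4. Round each row of $\tilde x$ by systematic rounding, which preserves its sum and each entry's expectation. Deploy the decisions for one slot.
5. With probability $q$, independently of everything else, run VERIFY$(\rho_i,S_{i,t})$ for each GPU that was active.

If a catalog call exceeds $N$ operations or the LP is infeasible, CRS sets all later decisions to zero. We will see that this can happen only after an inaccurate measurement.

### 3.2 Merge-audit mechanism

Fix one GPU. We treat two groups of models as interchangeable until a measurement separates them.

**Representatives.** For every interval $[a,b]\subseteq[1,J]$, keep an ordered list $L[a,b]$ of subsets of $[a,b]$ and a set of *marked* pairs. Both start empty and only grow. Put $L[a,a-1]=(\varnothing)$. Let $E[a,b]$ consist of the feasible sets of the form $A$ or $A\cup\{b\}$ with $A\in L[a,b-1]$.

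For $X\in E[a,b]$, let $\operatorname{next}(X)$ be the first $B\in L[a,b]$ such that $d(B)=d(X)$ and $(X,B)$ is unmarked. The interval is implicit in this notation. To *complete* the lists, process $b$ in increasing order for each $a$, appending $X$ whenever no such $B$ exists.

The lists define automata that read a set one model at a time. Whenever $U\cap[a,b]$ is feasible, define $\operatorname{rep}_{a,a-1}(U)=\varnothing$ and

$$\operatorname{ext}_{a,b}(U)=\operatorname{rep}_{a,b-1}(U)\cup(U\cap\{b\}),\qquad \operatorname{rep}_{a,b}(U)=\operatorname{next}(\operatorname{ext}_{a,b}(U)). \tag{5}$$

Both sets use exactly as much memory as $U\cap[a,b]$.

**Witnesses.** Fix $B\in L[a,b]$. For $a\le b'\le b$, a representative $A\in L[a,b']$ *reaches* $B$ if $\operatorname{rep}_{a,b}(A\cup C)=B$ for some $C\subseteq[b'+1,b]$. Choose one such continuation $C_A$ by graph search. Define

$$W(B)=\{X\cup C_{\operatorname{next}(X)}:\ a\le b'\le b,\ X\in E[a,b'],\ \operatorname{next}(X)\text{ reaches }B\}.$$

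Thus $W(B)$ contains one path through each transition that can lead to $B$.

**Regimes.** A regime $\rho$ consists of:

- a partition of $[1,J]$ into consecutive blocks $D_1,\dots,D_k$, with $k\le12m$;
- sets $X_l\in E[D_l]$ whose union is feasible;
- sets $Y_l\in W(\operatorname{next}(X_l))$.

Its family is

$$\mathcal F_\rho=\{S:\ \operatorname{ext}_{D_l}(S)=X_l\text{ for every }l\}.$$

Concatenating the block automata, each restricted to end with the transition $X_l$, gives the layered graph of this family. All its members use memory $\sum_l d(X_l)$.

**Algorithm 2** Catalog component

BUILD:

1. Complete the lists and put all regimes in the catalog.
2. For each regime $\rho$ and each model $j$ occurring in $\mathcal F_\rho$, choose $Z_{\rho,j}\in\mathcal F_\rho$ containing $j$. Run AUDIT$(\rho,j,Z_{\rho,j})$. If it fails, return to step 1. Otherwise set $v_{\rho,j}=\hat c_j(Z_{\rho,j})$.

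VERIFY$(\rho,S)$, for $S\in\mathcal F_\rho$:

3. Run AUDIT$(\rho,j,S)$ for each $j\in S$. At the first failure, run BUILD and return "revised."
4. Measure $S$. If $\hat c_j(S)>v_{\rho,j}+2\varepsilon$ for some $j\in S$, delete $\rho$ and return "revised." Otherwise return "accepted."

**Algorithm 3** Audit component, AUDIT$(\rho,j,Z)$

1. Call the block containing $j$ the *home block*. The *test sets* are $Z$ and all sets that agree with $Z$ on the home block and equal $X_l$ or $Y_l$ on each other block $D_l$.
2. For each test set $U$, process each non-home block $[a,b]$ in turn. For $b'=a,\dots,b$:
   - Put $X=U\cap[a,b']$ and $U'=(U\setminus X)\cup\operatorname{next}(X)$.
   - If $|\hat c_j(U)-\hat c_j(U')|>3\eta$, mark $(X,\operatorname{next}(X))$ for $[a,b']$ and return "fail."
   - Otherwise replace $U$ by $U'$.
3. Return "pass."

Step 2 follows the recursion (5), so $X\in E[a,b']$. The home block never changes, so $j$ remains resident.

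**Core insight.** A merge that passes the audits may still join very different loads. However, a convex function with equal values at three points of a line attains its minimum over that line at those points. Undetected errors in different blocks give a higher-dimensional version of this situation, because they soon become linearly dependent. We will show that $O(m)$ blocks suffice to confine the remaining errors to directions in which latency cannot appreciably decrease.

## 4 Performance analysis

**Regret and fit.** Let $\mathrm{OPT}_t$ be the minimum of $f_t$ over integer decisions with feasible sets and all $g_t^{s,i}\le0$. Each competing placement pays its own latencies. Define

$$Reg_T=\mathbb E\sum_t f_t-\sum_t\mathrm{OPT}_t,\qquad Fit_T=\max_{s,i}\ \mathbb E\Big[\Big(\sum_t g_t^{s,i}\Big)^+\Big].$$

By Jensen's inequality, the fit used in [1] is at most $2\sqrt I\,Fit_T$.

**Theoretical results.** All constants hidden in $O(\cdot)$ below are absolute.

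**Theorem 1.** Assume A-1 and $\eta$-accurate measurements, with $\eta$ as in (3). There is a bound $N=(2mJ\Omega\Lambda/\varepsilon)^{O(m^2)}$ such that Algorithm 2 has the following properties for every sequence of calls.

1. After initialization and after each call, every feasible $S$ belongs to a catalog regime $\rho$ with $v_{\rho,j}\le c_j(S)+\varepsilon$ for all $j\in S$.
2. If VERIFY$(\rho,S)$ accepts, then $c_j(S)\le v_{\rho,j}+3\varepsilon$ for all $j\in S$.
3. At most $N$ calls return "revised." The catalog has size at most $N$. Initialization and each call use at most $N$ operations and measurements, all on feasible sets.

*Proof.* See Section 4.1, via Lemmas 1–4.

**Corollary 1.** Under the assumptions of Theorem 1, for any given prices $\lambda_j$, one can deterministically minimize

$$\sum_{j\in S}\big(c_j(S)-\lambda_j\big)$$

over feasible sets to additive error $4J\varepsilon$, using $N^{O(1)}$ operations and measurements.

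*Proof.* Use shortest paths to minimize $\sum_{j\in S}(v_{\rho,j}-\lambda_j)$ over catalog regimes $\rho$ and $S\in\mathcal F_\rho$. Call VERIFY on the minimizer, and repeat until it accepts. This takes at most $N+1$ rounds. The predicted minimum exceeds the true minimum by at most $J\varepsilon$. The accepted set's true cost exceeds its prediction by at most $3J\varepsilon$. ∎

**Theorem 2.** Assume A-1 to A-3, and let $G=I(2J+1+\bar r)+J\max_iR_i$. There are an absolute constant $\kappa>0$ and a bound $\Pi=I^2(2mJ\Omega\Lambda)^{O(m^2)}$ such that CRS, with $\varepsilon=T^{-\kappa/m^2}$, satisfies

$$Reg_T\le O(G)\big(T^{1-\kappa/m^2}+\Pi\sqrt T+V_T\big),\qquad Fit_T\le O(G)\big(T^{1-\kappa/m^2}+\Pi\sqrt T\big).$$

It never exceeds a memory capacity. Its running time is polynomial in $\Pi$, $T$, and the input length.

*Proof.* See Section 4.2, via Theorem 1.

**Theorem 3.** Let $P\in\mathbb Z^{m\times J}$ have entries of absolute value at most $\Delta$, where $\Delta\ge1$, and let $\varphi:\mathbb R^m\to\mathbb R$ be convex. Both are unknown. Given $m$ and an exact three-way comparison oracle for $\varphi(Py)$ on $y\in\{0,1\}^J$, one can deterministically find a binary minimizer in time $(2J\Delta)^{O(m^2)}$.

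*Proof.* See Section 4.3.

**Physical meaning of theorems.** Under A-1, the exponent of the profiling effort depends on the number of contended resources and is independent of how many models share the GPU. Theorem 1 also justifies a linear latency model like that of [1], once its coefficients are attached to regimes and checked by measurement. Theorem 2 includes the cost of all profiling.

### 4.1 Proof of Theorem 1

We use the standard volume bound: a ball of radius $R$ in $\mathbb R^m$ contains at most $(1+2R/s)^m$ points at pairwise distance greater than $s$.

**Lemma 1.** Every list has at most $w$ entries, and at most $2J^2w^2$ audits ever fail. With completed lists, $\operatorname{rep}_{a,b}(B)=B$ for $B\in L[a,b]$, and $\operatorname{ext}_{a,b}(X)=X$ for $X\in E[a,b]$.

*Proof.* The two sets compared in an audit contain $j$ and use equal memory, so the same $\Lambda$-Lipschitz curve gives their latencies. A failure implies a true latency difference greater than $\eta$. Hence every marked pair satisfies

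$$\|p(X)-p(B)\|>\eta/\Lambda.$$

In particular, $(X,X)$ is never marked.

When a set is appended, it is marked against all earlier entries of equal memory. All loads lie in the unit ball, so the volume bound gives $|L[a,b]|\le w$. Each failure marks a new pair, and each of the at most $J^2$ intervals has at most $2w^2$ pairs.

Marks persist, so $\operatorname{next}(B)=B$ for every list entry. The two identities now follow from (5) by induction on $b$. ∎

Consequently, $|W(B)|\le2Jw$, every member of $W(B)$ has representative $B$, and $X\in W(\operatorname{next}(X))$. In a regime, $d(Y_l)=d(X_l)$. Every measured set therefore uses memory $\sum_l d(X_l)$ and is feasible.

The next lemma shows that the witnesses control every path to a state.

**Lemma 2.** Let $B\in L[a,b]$. Suppose that the loads of the sets in $W(B)$ have diameter at most $s$ in a seminorm $\|\cdot\|_*$. Then every $U\subseteq[a,b]$ with $\operatorname{rep}_{a,b}(U)=B$ satisfies

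$$\|p(U)-p(B)\|_*\le(b-a+1)s.$$

*Proof.* By (5), the following sum telescopes:

$$p(U)-p(B)=\sum_{b'=a}^{b}\big[p(\operatorname{ext}_{a,b'}(U))-p(\operatorname{rep}_{a,b'}(U))\big].$$

Write one term as $p(X)-p(A)$, where $A=\operatorname{next}(X)$ reaches $B$. It equals $p(X\cup C_A)-p(A\cup C_A)$. Both sets belong to $W(B)$, since $A\in E[a,b']$ and $\operatorname{next}(A)=A$. ∎

We now define the regimes whose predictions can be trusted. This definition uses the hidden footprints and is needed only in the analysis. Put $\delta=M^{-2}$ and $\xi_l=p(Y_l)-p(X_l)$, so that $\|\xi_l\|\le1$. For a set $K$ of block indices, let

$$\Sigma_K=\delta^2\,\mathrm{Id}+\sum_{l\in K}\xi_l\xi_l^{\top},\qquad \|u\|_K=\sqrt{u^{\top}\Sigma_K^{-1}u}.$$

Enlarging $K$ can only decrease this norm.

An integer vector $\alpha\in\mathbb Z^k$ with support $K$ is a *certificate* for $\rho$ if

$$|K|\le6m,\qquad \|\alpha\|_1\le18m^2M^2,\qquad \Big\|\sum_l\alpha_l\xi_l\Big\|\le3m\delta, \tag{6}$$

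and

$$\sum_{l=1}^k\|p(S\cap D_l)-p(X_l)\|_K\le2JM\quad\text{for every }S\in\mathcal F_\rho. \tag{7}$$

A regime is *sound* if it has two certificates with disjoint supports. Either or both may be zero. Having two ensures that one avoids any given home block.

**Lemma 3.** Whenever the lists are complete, every feasible set belongs to a sound regime.

*Proof.* Fix a feasible $S^*$. We scan the models in order, close blocks, and assign blocks to two *teams*. Some assigned blocks will be called *dependent*. Let $K_1,K_2$ be the current sets of dependent blocks in the two teams, initially empty.

*Construction.* Suppose that the current block starts at $a$ and the scan has reached $b$. Put $X=\operatorname{ext}_{a,b}(S^*)$. If some team $s\in\{1,2\}$ and some $Y\in W(\operatorname{next}(X))$ satisfy

$$\|p(Y)-p(X)\|_{K_s}>M, \tag{8}$$

close the block at $b$ with the pair $(X,Y)$ and assign it to that team. The next block starts at $b+1$. Otherwise continue the scan. If $b=J$ and (8) has no solution, close the last block with $Y=X$ and leave it unassigned.

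A newly assigned block $l$ is dependent if there is an integer vector $\alpha^{(l)}$, supported on its team's blocks up to and including $l$, such that

$$\alpha^{(l)}_l\ne0,\qquad \|\alpha^{(l)}\|_\infty\le M^2,\qquad \Big\|\sum_{l'}\alpha^{(l)}_{l'}\xi_{l'}\Big\|\le\delta. \tag{9}$$

Otherwise it is *independent*. This classification is never changed.

*Each team has fewer than $3m$ independent blocks.* Suppose that it has $3m$. Form all combinations of their vectors $\xi_l$ with coefficients in $\{0,\dots,M^2\}$. Any two are more than $\delta$ apart. Otherwise, their difference would satisfy (9) at its last nonzero coordinate. All combinations lie in a ball of radius $3mM^2$, so

$$(1+M^2)^{3m}\le(1+6mM^4)^m\le(1+M^6)^m,$$

a contradiction.

*Each team has fewer than $3m$ dependent blocks.* By (8) and the matrix determinant lemma, each dependent block multiplies $\det(\Sigma_{K_s}/\delta^2)$ by more than $1+M^2$. The determinant starts at $1$. After $3m$ such blocks, every eigenvalue of this matrix is at most $1+3mM^4$. This gives the same contradiction.

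There are therefore at most $12m$ blocks. Since $\sum_l d(X_l)=d(S^*)$, they define a regime $\rho$ containing $S^*$.

*Combining the relations.* For each team, start with $\alpha=0$ and visit its dependent blocks from last to first. At block $l$, add $\alpha^{(l)}$ if the current $\alpha_l$ is zero. Subsequent additions do not affect coordinate $l$. Thus the support of $\alpha$ contains $K_s$ and lies within team $s$. We added fewer than $3m$ vectors, each with fewer than $6m$ nonzero entries. Hence (9) gives (6).

*Controlling the whole family.* Take $S\in\mathcal F_\rho$ and a block $D_l=[a,b]$. If $a=b$, then $S\cap D_l=X_l$. Otherwise put

$$A=X_l\setminus\{b\}=\operatorname{rep}_{a,b-1}(S)=\operatorname{rep}_{a,b-1}(S^*).$$

The scan did not close the block at $b-1$. At that time, the loads of $W(A)$ therefore had diameter at most $2M$ in both teams' norms. Lemma 2 gives

$$\|p(S\cap D_l)-p(X_l)\|_{K_s}=\|p(S\cap[a,b-1])-p(A)\|_{K_s}\le2M|D_l|.$$

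This remains true when $K_s$ is enlarged to the support of its team's final vector $\alpha$. Summing over the blocks proves (7). The two certificates have disjoint supports because the teams are disjoint. ∎

**Lemma 4.** Suppose that $\rho$ is sound, $j\in Z\in\mathcal F_\rho$, and AUDIT$(\rho,j,Z)$ passes. Then

$$c_j(Z)\le c_j(S)+\varepsilon-\eta\quad\text{for every }S\in\mathcal F_\rho\text{ containing }j.$$

*Proof.* All sets under consideration use the same memory $h$. Write $\varphi=\varphi_{j,h}$, and let $D_o$ be the home block.

Each audit step changes the true latency by at most $5\eta$, and hence changes $\varphi$ by at most $5\Lambda\eta$. Within $J$ steps, every test set is transformed into the same set,

$$(Z\cap D_o)\cup\bigcup_{l\ne o}\operatorname{next}(X_l).$$

The values of $\varphi$ at the loads of any two test sets thus differ by at most

$$\gamma=10J\Lambda\eta=\frac1{6mM^4}. \tag{10}$$

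Choose a certificate $\alpha$ whose support $K$ avoids $o$. Let $U$ be the test set that uses $Y_l$ when $\alpha_l<0$ and $X_l$ on all other non-home blocks. Let $\nu$ be a subgradient of $\varphi$ at $p(U)$, so $\|\nu\|\le1$.

For $l\in K$, exchanging $X_l$ and $Y_l$ in $U$ produces another test set and changes the load by $\operatorname{sgn}(\alpha_l)\xi_l$. The subgradient inequality and (10) imply

$$\zeta_l:=\operatorname{sgn}(\alpha_l)\langle\nu,\xi_l\rangle\le\gamma.$$

On the other hand, (6) gives

$$\sum_{l\in K}|\alpha_l|\zeta_l=\Big\langle\nu,\sum_l\alpha_l\xi_l\Big\rangle\ge-3m\delta.$$

Therefore $|\alpha_l|\zeta_l\ge-3m\delta-\|\alpha\|_1\gamma\ge-6m\delta$. Since $|\alpha_l|\ge1$ and $\gamma\le6m\delta$, we obtain

$$|\langle\nu,\xi_l\rangle|\le6m\delta\quad(l\in K). \tag{11}$$

It follows that $\nu^{\top}\Sigma_K\nu\le\delta^2+6m(6m\delta)^2\le(18m^2\delta)^2$. By Cauchy–Schwarz,

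$$|\langle\nu,u\rangle|\le18m^2\delta\,\|u\|_K\quad\text{for every }u\in\mathbb R^m. \tag{12}$$

Now decompose

$$p(S)-p(U)=\sum_l\big[p(S\cap D_l)-p(X_l)\big]-\big[p(Z\cap D_o)-p(X_o)\big]-\sum_{l:\alpha_l<0}\xi_l.$$

By (7), each of the first two terms has $K$-norm at most $2JM$. Apply (12) to them and (11) to the last term. Together with (10), this yields

$$\varphi(p(Z))-\varphi(p(S))\le\gamma-\langle\nu,p(S)-p(U)\rangle\le\gamma+\frac{72m^2J}{M}+\frac{36m^2}{M^2}\le\frac{74m^2J}{M}.$$

Since $\psi_{j,h}$ is increasing and $\Lambda$-Lipschitz, $c_j(Z)-c_j(S)\le74\varepsilon/80$. Finally, $\eta\le1/M\le\varepsilon/80$. ∎

**Completion of the proof.** Let $\rho$ be sound. When BUILD finishes, every reference set $Z_{\rho,j}$ has passed its audit. Lemma 4 gives $v_{\rho,j}\le c_j(S)+\varepsilon$ whenever $j\in S\in\mathcal F_\rho$.

A sound regime is never deleted. Indeed, if VERIFY reaches step 4, then $S$ has passed its own audits. Applying Lemma 4 with the roles of the sets reversed gives

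$$\hat c_j(S)\le c_j(S)+\eta\le c_j(Z_{\rho,j})+\varepsilon\le v_{\rho,j}+2\varepsilon.$$

Lemma 3 now proves property 1. Property 2 follows from the acceptance test and $\eta\le\varepsilon$.

For property 3, each block has at most $J$ choices of right endpoint, $2w$ choices of $X_l$, and $2Jw$ choices of $Y_l$. There are thus at most

$$N_0=12m(4J^2w^2)^{12m}$$

regimes. By Lemma 1, the catalog is rebuilt at most $2J^2w^2$ times, and at most $N_0$ deletions occur between rebuilds. An audit uses at most $2J(2^{12m}+1)$ measurements. The remaining work consists of list operations and searches in graphs of size $O(Jw)$. A fixed power $N$ of $N_0$ bounds all these quantities. By (3), $N=(2mJ\Omega\Lambda/\varepsilon)^{O(m^2)}$. ∎

### 4.2 Proof of Theorem 2

For every decision of CRS, $G$ bounds the slot cost, each $|g_t^{s,i}|$, and the sum of the decision variables multiplying $\theta_t$.

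**Measurement errors.** There are at most $T$ measurements. By the Azuma–Hoeffding inequality, the probability that any is inaccurate is at most $2JT\exp(-2n_0\eta^2)\le1/T$. Let $\tau$ be the slot in which the first inaccurate measurement ends, or $T$ if there is none. This is a stopping time. The slots after $\tau$ contribute at most $O(G)$ in expectation to either metric. Until then, Theorem 1 applies, and all counts below refer to slots $t\le\tau$.

**Profiling.** Initialization takes at most $INn_0$ slots, as does each verification round. The expected number of profiling slots is at most

$$INn_0+qT\,INn_0=INn_0+\varepsilon T. \tag{13}$$

**Underestimates.** Call a serving slot *bad* if $c_{i,j}(S_{i,t})>v_{\rho_i,j}+3\varepsilon$ for some resident model. A bad slot triggers verification with conditional probability $q$. That round causes a revision unless $\tau$ intervenes, which can happen only once. There are at most $IN$ revisions, so

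$$\mathbb E[\text{number of bad slots}]\le\frac{IN+1}{q}\le2H,\qquad H:=\frac{I^2N^2n_0}{\varepsilon}. \tag{14}$$

**Regret.** Take an optimal decision for slot $t-1$, with $\mathrm{OPT}_0=0$. For each active GPU, choose a regime supplied by property 1. This gives a feasible LP solution of value at most $\mathrm{OPT}_{t-1}+IJ\varepsilon$.

Sampling preserves the predicted cost in expectation, and all predictions lie in $[0,1]$. Hence, in a serving slot,

$$\mathbb E[f_t\mid\text{past}]\le\mathrm{OPT}_{t-1}+4IJ\varepsilon+G\|\theta_t-\theta_{t-1}\|_\infty+IJ\Pr(t\text{ is bad}\mid\text{past}).$$

The optima are nonnegative, so $\sum_t\mathrm{OPT}_{t-1}\le\sum_t\mathrm{OPT}_t$. Using (13) and (14), we obtain

$$Reg_T\le O(G)(\varepsilon T+H+V_T).$$

**Fit.** In both types of slot, $g_t^{1,i}=r_{i,t}-r_{i,t-1}$. The sums of $g^{1,i}$ and $g^{2,i}$ therefore telescope and are at most $\bar r$. Also, $g_t^{3,i}\le0$ always.

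In a serving slot, (4) gives $\mathbb E[g_t^{4,i}\mid\text{past}]\le0$. The sum over serving slots is thus bounded above by a martingale with second moment at most $G^2T$. Adding the profiling slots gives

$$Fit_T\le O(G)(\varepsilon T+H+\sqrt T).$$

**Choice of accuracy.** For an absolute constant $C$,

$$H\le I^2(2mJ\Omega\Lambda/\varepsilon)^{Cm^2}\ln(2T).$$

Take $\kappa=1/(3C)$ and $\Pi=I^2(2mJ\Omega\Lambda)^{Cm^2}$. Then $H\le\Pi T^{1/3}\ln(2T)=O(\Pi\sqrt T)$, which proves both bounds. The LP has size polynomial in $I$ and $N$, which gives the running time. Memory feasibility holds regardless of measurement errors, because every merge preserves memory exactly. ∎

### 4.3 Proof of Theorem 3

Let $p_j$ be the columns of $P$, and set every $d_j=0$. Use regimes with at most $2m+1$ blocks. For each regime, audit all sets obtained by choosing $X_l$ or $Y_l$ in each block. There is no home block, and an audit fails whenever the two compared values differ. After a failure, complete the lists and restart. When all audits pass, return the best of the sets $\bigcup_lX_l$ over all regimes.

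Marked pairs have different integer loads, so each list has at most $(2J\Delta+1)^m$ entries. The counting in Section 4.1 gives the stated running time.

For correctness, scan an optimal set $S^*$ as in Lemma 3, with one team. Call a block dependent if $\xi_l$ lies in the span of the earlier block vectors. Let $V$ be the span of the dependent blocks' vectors, and replace (8) by $p(Y)-p(X)\notin V$.

Each independent block increases the span of all block vectors, and each dependent block increases $V$. There are at most $m$ of each, plus one final block. Combining the exact linear relations from last to first gives a real vector $\alpha$ with $\sum_l\alpha_l\xi_l=0$ that is nonzero on every dependent block. Lemma 2, applied to the distance from $V$, gives

$$p(S^*)-\sum_l p(X_l)\in V.$$

All test sets of this regime have equal value. Choose $U$, $\nu$, and $\zeta_l$ as in Lemma 4. Now $\zeta_l\le0$ and $\sum_l|\alpha_l|\zeta_l=0$, so $\nu$ is orthogonal to every $\xi_l$ with $\alpha_l\ne0$. The span of these vectors contains $p(S^*)-p(U)$. Therefore

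$$\varphi(p(S^*))\ge\varphi(p(U))=\varphi\Big(\sum_l p(X_l)\Big),$$

and the returned set is optimal. ∎

## 5 Lower bounds

The regret exponent must deteriorate with $m$, and the lower bound on the slope of $\psi$ cannot simply be removed.

**Theorem 4.** For every possibly randomized scheduler, the following hold with one GPU, constant inputs, and noiseless feedback.

1. For all $m,T\ge1$, some instance satisfying A-1 to A-3, with $\Lambda=m$ and $J,\Omega,G=O(m+\log T)$, has
$$Reg_T+Fit_T\ge\frac{T^{1-2/m}}{288m}.$$
2. Suppose that A-1 is relaxed to allow difference quotients of $\psi$ in $[0,\Lambda]$. For every even $J$ and $T\le\frac12\binom{J}{J/2}$, some instance with $m=1$, $\Lambda=J^2$, and $\Omega=J/2$ has
$$Reg_T+2Fit_T\ge T/2.$$

*Proof.* In both constructions, set $d_j=1$, $R_1=1$, $\theta_t=0$, and $r_{1,t}=\Omega_1=\Omega$. A per-slot optimum must then host exactly $\Omega$ models. Writing $S_t=S_{1,t}$, equation (2) gives

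$$\mathbb E\sum_t(\Omega-|S_t|)=\mathbb E\sum_t\big(g_t^{1,1}+g_t^{4,1}\big)\le2Fit_T. \tag{15}$$

*Part 1.* Let $n$ be the least integer with $2^{mn}\ge3T$, and put $\Omega=mn+1$. Choose $u^*$ uniformly from the nonzero points of the grid

$$\mathcal G=\{0,2^{-n},\dots,1-2^{-n}\}^m.$$

There are three kinds of models.

- For each $l\in[1,m]$ and $h\in[1,n]$, a *digit* model contributes $2^{-h}$ to resource $l$. Its latency at load $u$ is $\frac12-2^{-h}u_l/(4m)$.
- Each of $mn$ *padding* models has zero footprint and latency $\frac12$.
- One *special* model has zero footprint and latency
$$\frac1{4m}\max_{u'\in\mathcal G\setminus\{u^*\}}\big(2\langle u,u'\rangle-\|u'\|^2\big).$$

These curves are convex and $1$-Lipschitz, and their values on the grid lie in $[0,1]$. The footprint norms sum to less than $m$. Dividing the footprints by $m$ and taking $\psi(s)=ms$ gives A-1 with $\Lambda=m$.

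On the grid, the special latency is $\|u\|^2/(4m)$, except at $u^*$, where it is smaller by $\beta=4^{-n}/(4m)$. Call a slot a *hit* if the special model is resident and the load is $u^*$. Until the first hit, the observations do not depend on $u^*$. The probability of any hit is therefore at most $T/(2^{mn}-1)\le1/2$.

The digit and padding models contribute $-\|u\|^2/(4m)$ to $\sum_{j\in S}(c_j(S)-\frac12)$. The whole sum is thus $-\frac12-\beta$ on a hit and at least $-\frac12$ otherwise. Padding allows a hit with exactly $\Omega$ models, so

$$f_t-\mathrm{OPT}_t\ge\beta\,\mathbf 1[t\text{ is not a hit}]-\tfrac12(\Omega-|S_t|).$$

By (15), some $u^*$ gives $Reg_T+Fit_T\ge\beta T/2$. Minimality of $n$ gives $4^n<4(3T)^{2/m}\le36T^{2/m}$, which proves the claim.

*Part 2.* Let $J=2n$ and choose a uniformly random $n$-element set $S^*$. Its members have footprint $n$, and all other models have footprint $n+1$. Every model has latency $\min\{1,(u-n^2)^+\}$ at load $u$. The total footprint is at most $J^2$, so rescaling gives the relaxed assumption with $\varphi$ equal to the identity.

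Every set of fewer than $n$ models has zero latency. Among sets of size $n$, $S^*$ has zero latency and every other set has latency $1$ per model. The probability of ever deploying $S^*$ is therefore at most $T/\binom{2n}{n}\le1/2$.

We have $\mathrm{OPT}_t=0$, and $f_t+(\Omega-|S_t|)\ge1$ whenever $S_t\ne S^*$. Averaging over $S^*$ and applying (15) completes the proof. ∎

## 6 Related work

Earlier work falls into two groups.

### 6.1 Interference-aware inference systems

The separation between a job's pressure on a resource and its sensitivity curve is familiar from Bubble-Up [6]. iGniter [2] fits an analytical GPU interference model. Ennouri and Ha [7] report measurements that support modeling interference through aggregate pressure. Roomie [8] and Mosaic [9] instead model individual kernels, and Roomie shows cases where aggregate resource profiles are insufficient. Thus A-1 is a modeling assumption that need not hold on every platform.

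Our system model comes from Ji et al. [1], whose online analysis builds on Chen, Ling, and Giannakis [10]. They propose learning a pairwise interference correction as future work. A-1 includes the low-rank case and also permits interactions of arbitrarily high order.

### 6.2 Optimization with hidden structure

Hunkenschröder, Pokutta, and Weismantel [3] minimize separable or sharp convex functions of unknown integer linear forms over the binary cube. Dadush et al. [4] refine that framework. When the matrix is unknown, both use gradients, which directly reveal vectors in its row space. Their bounds have better dependence on $J$ in the separable and sharp cases. Theorem 3 needs only comparisons between binary points.

Cohen-Addad et al. [11] study comparison oracles for linear objectives. Messana et al. [5] study hidden knapsack constraints, and part 2 of Theorem 4 is in the spirit of their lower bound. Recent bandit work treats nonlinear pairwise associations [12] and single-index rewards with unknown links [13].

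Merging prefixes until an experiment separates them is Angluin's idea [14]. Gopalan, Klivans, and Meka [15] use covers of prefixes to learn functions of halfspaces. Exact automaton learning relies on equivalence queries, while accuracy on random inputs can miss a rare optimum. Lemmas 3 and 4 supply the worst-case one-sided guarantee that optimization needs. The two counting steps in Lemma 3 adapt the pigeonhole proof of Siegel's lemma and the determinant argument used in linear bandits [16].

### 6.3 Research gap

Table 2 compares the closest guarantees. To our knowledge, no earlier result gives a fully polynomial scheme for hidden convex interference from measurements of feasible integer placements alone.

**Table 2** Comparison with previous work

| Ref | Unknown object | Feedback | Guarantee |
|---|---|---|---|
| [1] | Exogenous linear costs | All coefficients | Regret with coefficients held fixed |
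| [3, 4] | One convex function of integer forms | Values and gradients | Exact optimum, with time governed by a proximity bound |
| [5] | Knapsack constraints | Pass/fail | $\Omega(J^{1/\varepsilon})$ query lower bound |
| [11] | One linear objective | Comparisons | Polynomial query complexity |
| This work | One curve per model, on $m$ real loads | Noisy resident latencies | Polynomial in $J,\Omega,\Lambda,1/\varepsilon$ for fixed $m$ |

## 7 Conclusion and future work

When interference is Lipschitz and convex in a fixed number of hidden additive loads, a near-optimal co-location can be found with polynomial profiling and computation, without recovering the loads. The resulting catalog also supports online scheduling against the true per-slot optima.

Several limitations remain. The latency curves are time-invariant, the bounds depend polynomially on $\Omega$ rather than $\log\Omega$, and enumerating all regimes is too expensive for direct deployment. The best exponent for regret and fit with polynomial prefactors lies between $1-2/m$ and $1-\kappa/m^2$. Closing this gap, and finding useful regimes without enumeration, are the main open problems.
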